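# $k$-Nearest Neighbour Classification with Coordinatewise Distances: The Boundary of Universal Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to build a distance for the $k$-nearest neighbour ($k$-NN) classifier on $\mathbb R^d$ is to apply a function $f$ to each coordinate difference and add the results. Hatko proved that $k$-NN is universally consistent if the slope of $f$ near zero stays between two positive constants, and showed that the usual proof breaks down for $f(t)=t^p$ with $p<1$. We ask exactly how steep $f$ may be at zero.

We first give a condition on $f$, in one real variable, that implies universal consistency in every dimension. We then show that it is necessary when $d\ge2$ and the distance satisfies a weakened triangle inequality near zero. If the condition fails, there is a single distribution with Bayes error zero on which the error of $k$-NN tends to one for every choice of $k=o(n)$. We conclude by locating the boundary for functions built from powers, exponentials and logarithms: $k$-NN is universally consistent if and only if $f(t)\le t\exp((\log 1/t)^a)$ near zero for some $a<1$.

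# Chapter 1. An Introduction to Coordinatewise Distances

In this chapter we describe the question and its answer, first informally and then with precise definitions.

## 1.1 An Informal Introduction

Suppose that the distance between $x,y\in\mathbb R^d$ is $\rho(x-y)$, where

$$\rho(x)=\sum_{l=1}^d f_l(|x_l|). \tag{1.1}$$

Hatko ([7], Lemma 4.2.2) proved that $k$-NN with such a distance is universally consistent if $0<\beta<f_l'<\alpha$ near zero. For the $\ell^p$ quasinorms, which correspond to $f_l(t)=t^p$ with $p<1$, he showed that the cone argument behind Stone's lemma fails ([7], Section 3.6). These quasinorms nevertheless outperformed the fixed $\ell^p$ norms on two of his datasets.

Many functions lie between these two cases. For instance, $t\log(1/t)$ has infinite slope at zero but is eventually smaller than every $t^p$ with $p<1$. Where is universal consistency lost?

One might expect the boundary to be at the Lipschitz functions or at the powers. It lies strictly between them, as the table shows. Here $d\ge2$, the same $f$ is used in every coordinate, and the formulas describe $f$ near zero.

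| $f(t)$ | Is $k$-NN universally consistent? |
|---|---|
| $t$ | yes |
| $t(\log 1/t)^b$, $b>0$ | yes |
| $t\exp((\log 1/t)^a)$, $0<a<1$ | yes |
| $t^{\,1-1/\log\log(1/t)}$ | no |
| $t^p$, $0<p<1$ | no |

The table follows from Theorem 4.2.3. That theorem in turn rests on our main result, Theorem 3.3.1, which is a necessary and sufficient condition requiring neither smoothness nor concavity.

The closest earlier work is the following. Pestov [10], building on [2, 3, 12], proved that $k$-NN is universally consistent in a complete separable metric space exactly when the space is $\sigma$-finite dimensional in the sense of Nagata. This turns the question for a given metric into a covering problem of Besicovitch type, which still has to be solved.

Morse's covering theorem [9] solves that problem for balls that are uniformly star-shaped with respect to a smaller ball. It does not cover a concave $f$ with infinite slope at zero, since the balls then have cusps on the axes. Balls defined by powers were studied by Aimar and Forzani [1] and by Le Donne and Rigot [8]. In particular, the last row of the table already follows from [8, Lemma 3.2], Pestov's theorem and a Baire category argument, and we do not claim it as new. Those results on powers use a group of dilations, which a general distance (1.1) does not have.

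## 1.2 Profiles and Staircases

We write $\|\cdot\|$ for the maximum norm. The labelled sample $(X_1,Y_1),\dots,(X_n,Y_n)$ and the query $(X,Y)$ are iid in $\mathbb R^d\times\{0,1\}$. The $k$-NN classifier takes a majority vote among the $k$ sample points with the smallest values of $\rho(X_i-X)$. Distance ties go to the larger of independent uniform variables $U_i$, and voting ties go to the label 1.

We say that $k$-NN is *universally consistent* if its error probability tends to the Bayes error for every distribution, whenever $k=k_n\to\infty$ and $k_n/n\to0$.

**Definition 1.2.1.** A *profile* is a Borel function $f:[0,\infty)\to[0,\infty]$ with $f(0)=0$ for which there is an $r>0$ such that

1. $f$ is finite, continuous and strictly increasing on $[0,r]$;
2. $\inf_{t\ge r}f(t)>0$.

We call $r$ a *radius* of $f$. Every smaller positive number is also a radius. The profile is *doubling* if $f(2t)\le Cf(t)$ for some $C$ and all small $t$. A *coordinatewise distance* is a function (1.1) in which every $f_l$ is a profile.

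All the $f_l$ are doubling exactly when a weakened triangle inequality $\rho(x+y)\le C'(\rho(x)+\rho(y))$ holds near the origin. Every profile that is concave near zero is doubling.

For $0<2t\le s\le r$ we put

$$\lambda_f(s,t)=f(s)-f(s-t),\qquad \Delta_f(s,t)=f(s)-f(t).$$

Then $0<\lambda_f(s,t)\le\Delta_f(s,t)$. As $t$ decreases, $\lambda_f(s,t)$ decreases and $\Delta_f(s,t)$ increases.

**Definition 1.2.2.** A *staircase* of length $N$ for $f$ is a sequence $r\ge t_1>\dots>t_N>0$ such that $t_{i+1}\le t_i/2$ for all $i<N$, and

$$f(t_i)-f(t_i-t_{i+1})\le f(t_j)-f(t_{j+1})\qquad\text{for all }1\le i<j<N. \tag{1.2}$$

Let $S(f,r)$ be the supremum of the lengths of the staircases in $(0,r]$. We say that $f$ has *short staircases* if $S(f,r)<\infty$, and *long staircases* otherwise.

Condition (1.2) reads $\lambda_f(t_i,t_{i+1})\le\Delta_f(t_j,t_{j+1})$. By the monotonicity noted above, every subsequence of a staircase is a staircase. Deleting the first $\lceil\log_2(r/r')\rceil$ terms leaves a staircase in $(0,r']$, so having short staircases does not depend on the radius.

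For example, $f(t)=t$ has no staircase of length three, because (1.2) would give $t_2\le t_2-t_3$. For $f(t)=\sqrt t$, the numbers $t_i=\exp(-10^N+10^{N-i})$ form a staircase of length $N$, by Lemma 4.2.2 below.

# Chapter 2. $k$-NN with Short Staircases

In this chapter we show that short staircases imply universal consistency. We do not need the profiles to be doubling.

## 2.1 General Theory

In place of cones we use Ramsey's theorem [13]: if the pairs, or the triples, of a sufficiently large finite set are coloured with a given number of colours, then there is a subset of any prescribed size on which the colour is constant.

**Definition 2.1.1.** A *star* for $\rho$ is a finite set of nonzero vectors $p_1,\dots,p_N$ such that

$$\rho(p_i-p_j)\ge\max\{\rho(p_i),\rho(p_j)\}\qquad\text{for all }i\ne j.$$

The star is *strict* if all these inequalities are strict.

Thus the origin is a nearest neighbour of every point of a star. Strict stars correspond to the families of Besicovitch balls of [8].

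**Lemma 2.1.2.** *For all $d\ge1$ and $M\ge2$ there is a number $c(d,M)$ with the following property. Let the profiles of $\rho$ have radius $r$. Every star in $[-r,r]^d$ with more than $c(d,M)$ points contains points $p_1,\dots,p_M$ for which there are disjoint nonempty sets of coordinates $F$ (falling) and $R$ (rising) such that the following hold, with $u_{i,l}=|p_{i,l}|$ and $1\le i<M$.*

1. *We have $0<u_{i+1,l}\le u_{i,l}/2$ for $l\in F$, and $0<u_{i,l}\le u_{i+1,l}/2$ for $l\in R$.*
2. *For $l\in F\cup R$, put $\lambda_l(i)=\lambda_{f_l}(s,t)$ and $\Delta_l(i)=\Delta_{f_l}(s,t)$, where $s$ is the larger and $t$ the smaller of $u_{i,l}$ and $u_{i+1,l}$. Then*

$$\sum_{l\in F}\lambda_l(i)\le\sum_{l\in R}\Delta_l(i),\qquad \sum_{l\in R}\lambda_l(i)\le\sum_{l\in F}\Delta_l(i). \tag{2.1}$$

*Proof.* There are $3^d$ sign patterns, so we may pass to a large subset in which each coordinate is always positive, always negative or always zero. We order this subset arbitrarily. We colour a pair $i<j$ by recording, for each nonzero coordinate $l$, whether $u_{j,l}/u_{i,l}$ is at most $1/2$, at least $2$, or strictly between these values.

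By Ramsey's theorem we obtain $M$ points on which the colour is constant. We call the three kinds of coordinates falling, rising and level. This gives the first assertion.

The contribution of coordinate $l$ to $\rho(p_i-p_{i+1})-\rho(p_i)$ is

- equal to $-\lambda_l(i)$ if $l$ is falling;
- equal to $f_l(s-t)-f_l(t)\le\Delta_l(i)$ if $l$ is rising;
- strictly negative if $l$ is level, since then $|u_{i,l}-u_{i+1,l}|<u_{i,l}$;
- zero if the coordinate is zero.

The total is nonnegative, which gives the first inequality of (2.1). Exchanging $p_i$ and $p_{i+1}$ gives the second.

If $F$ and $R$ were both empty, there would be a level coordinate, because $p_i\neq0$, and the total would be negative. Since every $\lambda_l(i)$ is positive, (2.1) shows that if one of $F,R$ is nonempty then so is the other. ∎

**Lemma 2.1.3.** *If $S(f_l,r)\le S$ for all $l$, then the size of a star in $[-r,r]^d$ is bounded by a number depending only on $d$ and the integer $S$.*

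*Proof.* Suppose we have a very large star, and apply Lemma 2.1.2 with $M$ large. We claim that for all $i<j<M$ there is a coordinate $l$ such that

$$l\in F\text{ and }\lambda_l(i)\le\Delta_l(j),\qquad\text{or}\qquad l\in R\text{ and }\lambda_l(j)\le\Delta_l(i). \tag{2.2}$$

Otherwise, (2.1) would give

$$\sum_F\lambda_l(i)\le\sum_R\Delta_l(i)<\sum_R\lambda_l(j)\le\sum_F\Delta_l(j)<\sum_F\lambda_l(i),$$

which is impossible.

We colour the pair $i<j$ by a coordinate satisfying (2.2). If $M$ is large enough in terms of $d$ and $S$, there are $S+1$ indices all of whose pairs have the same colour $l$. Each of these indices $i$ gives a pair $(s,t)$, consisting of the larger and the smaller of $u_{i,l}$ and $u_{i+1,l}$.

We list these pairs as $(s_m,t_m)$ in decreasing order of $s_m$. In both cases of (2.2) we have $s_{m+1}\le t_m\le s_m/2$, and for $m<m'\le S$,

$$\lambda_{f_l}(s_m,s_{m+1})\le\lambda_{f_l}(s_m,t_m)\le\Delta_{f_l}(s_{m'},t_{m'})\le\Delta_{f_l}(s_{m'},s_{m'+1}).$$

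Hence $s_1,\dots,s_{S+1}$ is a staircase for $f_l$, a contradiction. ∎

## 2.2 Consistency of $k$-NN with a Family of Profiles

The passage from a covering bound to consistency is standard; for metric spaces see [4]. We include it because $\rho$ need not be a metric.

We use Stone's theorem [14] in the form given in [7, Theorem 2.2.4]. Let $W_{ni}$ be nonnegative weights that sum to one. They may depend on $X,X_1,\dots,X_n$ and on auxiliary variables independent of the labelled sample and the query. The weighted majority vote is consistent if

1. there are $c$ and $\epsilon_n\to0$ such that $\mathbb E\sum_iW_{ni}\varphi(X_i)\le c\,\mathbb E\varphi(X)+\epsilon_n$ for all Borel $\varphi:\mathbb R^d\to[0,1]$;
2. $\mathbb E\sum_iW_{ni}\mathbf 1_{\{\|X_i-X\|>a\}}\to0$ for every $a>0$;
3. $\mathbb E\max_iW_{ni}\to0$.

We also use the Cover–Hart lemma ([5], Lemma 5.1): if $k/n\to0$, then the $k$-th smallest of the numbers $\|X_i-X\|$ tends to zero in probability.

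**Theorem 2.2.1.** *Let $\mathcal F$ be a family of profiles with a common radius $r$ such that*

1. *$\sup_{f\in\mathcal F}S(f,r)<\infty$;*
2. *$\sup_{f\in\mathcal F}f(t)\to0$ as $t\to0$, and $\inf_{f\in\mathcal F}\inf_{t\ge a}f(t)>0$ for every $a>0$.*

*Let $(\rho_n)$ be random coordinatewise distances with profiles in $\mathcal F$, independent of the labelled sample, the query and the tiebreakers. Then $k$-NN with the distances $\rho_n$ is universally consistent. In particular, this holds for every fixed coordinatewise distance whose profiles have short staircases.*

*Proof.* Let $W_{ni}=1/k$ for the $k$ nearest neighbours, and $W_{ni}=0$ otherwise. The third condition of Stone's theorem holds because $k\to\infty$.

Given $a>0$, choose $b\in(0,r]$ with $d\sup_ff(b)<\inf_f\inf_{t\ge a}f(t)$. If $k$ sample points lie within norm distance $b$ of $X$, then all the $k$ nearest neighbours for $\rho_n$ lie within norm distance $a$. The Cover–Hart lemma therefore gives the second condition.

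For the first condition we split the sum into three parts. The terms with $X_i=X$ contribute at most $\mathbb E\varphi(X)$. The terms with $\|X_i-X\|>r$ contribute at most some $\epsilon_n\to0$ that does not depend on $\varphi$, by the second condition.

To treat the remaining terms we condition on $\rho_n=\rho$. Put $X_0=X$ and add a tiebreaker $U_0$. Write $i\to j$ if $j$ is one of the $k$ nearest neighbours of $X_i$ among the indices in $\{0,\dots,n\}\setminus\{i\}$. Let $p_i=X_i-X_0$ and

$$I=\{i: i\to0,\ 0<\|p_i\|\le r\}.$$

Select an $i\in I$ with $\rho(p_i)$ largest, and delete from $I$ every $j$ with $\rho(p_j-p_i)<\rho(p_i)$. This deletes $i$ and at most $k-1$ other indices, because $i\to0$. Repeat until nothing is left. The selected vectors form a star in $[-r,r]^d$. Hence $|I|\le ck$, where $c$ is the bound of Lemma 2.1.3.

Exchanging $(X_0,U_0)$ with $(X_i,U_i)$ in the $i$-th term, we obtain

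$$\frac1k\sum_{i=1}^n\mathbb E\big[\mathbf 1_{\{0\to i,\ 0<\|p_i\|\le r\}}\varphi(X_i)\big]=\frac1k\mathbb E\big[|I|\,\varphi(X_0)\big]\le c\,\mathbb E\varphi(X).$$

The first condition follows, with constant $c+1$. ∎

# Chapter 3. $k$-NN with Long Staircases

In this chapter we prove the converse. We turn long staircases into large strict stars, and we then use these stars to build a distribution on which the error of $k$-NN tends to one.

## 3.1 From Staircases to Stars

**Lemma 3.1.1.** *Let $f$ have long staircases, let $\epsilon$ be a radius of $f$, and let $N\ge2$ and $K>1$. There are numbers $\epsilon\ge x_1>\dots>x_N>0$ and $0<w_1<\dots<w_N\le f(\epsilon)$ such that for all $i<j$,*

$$w_i\le \frac{w_j}K,\qquad f(x_i)-f(x_i-x_j)\le\frac{w_j}K,\qquad f(x_i-x_j)-f(x_j)\ge w_j. \tag{3.1}$$

*Proof.* Choose an integer $h\ge3$ with $2^{h-2}\ge K$, and let $M=2hN+1$. Take a very long staircase in $(0,\epsilon]$ and write $v_m=f(t_m)$. We colour a triple $a<b<c$ according to whether $v_a-v_b\ge v_b-v_c$. By Ramsey's theorem we may pass to a staircase $t_1,\dots,t_M$ on which the colour is constant.

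Put $x_i=t_{hi}$. For $i<j$ we have $x_j\le t_{hi+1}\le x_i/2$, so $x_i-x_j\ge t_{hi+1}\ge t_{hj-1}$. It follows that

$$f(x_i)-f(x_i-x_j)\le\lambda_f(t_{hi},t_{hi+1}),\qquad f(x_i-x_j)-f(x_j)\ge v_{hj-1}-v_{hj}. \tag{3.2}$$

There are two cases.

(i) Suppose that $v_a-v_b\ge v_b-v_c$ for all triples. Put $A_m=v_m-v_M$ and $w=A_{M-1}$. For $m\le M-2$ we have $v_m-v_{m+1}\ge A_{m+1}$, and so $A_m\ge2A_{m+1}$. Therefore

$$v_{hj-1}-v_{hj}\ge A_{hj}\ge2^{hN}w\ge K^Nw.$$

The staircase inequality gives $\lambda_f(t_{hi},t_{hi+1})\le v_{M-1}-v_M=w$. By (3.2), the numbers $w_j=K^jw$ satisfy (3.1).

(ii) Suppose that $v_a-v_b<v_b-v_c$ for all triples. Put $B_m=v_1-v_m$. For $2\le m<M$ we have $v_m-v_{m+1}>B_m$, and so $B_{m+1}>2B_m$. Let $w_j=B_{hj-1}>0$, so that $v_{hj-1}-v_{hj}>w_j$. For $i<j$, both $w_i$ and $\lambda_f(t_{hi},t_{hi+1})$ are at most

$$B_{hi+1}\le2^{-(h-2)}B_{hj-1}\le w_j/K.$$

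Again (3.2) gives (3.1).

In both cases the last inequality of (3.1) gives $w_N\le f(\epsilon)$. ∎

In the next lemma one coordinate falls while another rises, as in the example of Le Donne and Rigot for powers ([8], Lemma 3.2).

**Lemma 3.1.2.** *Let $d\ge2$. If $f_1$ has long staircases and $f_2$ is doubling, then every neighbourhood of the origin contains strict stars of every size.*

*Proof.* Write $f=f_1$ and $g=f_2$. Let $\delta$ be a radius of both, as small as we like, with $g(t)\le Cg(t/2)$ for $t\le\delta$. Choose $\epsilon\in(0,\delta]$ with $f(\epsilon)\le g(\delta)$, and apply Lemma 3.1.1 with $K=3C$. By continuity there are $y_j\in(0,\delta]$ with $g(y_j)=w_j$. Put $p_j=(x_j,y_j,0,\dots,0)$.

For $i<j$ we have $g(y_j/2)\ge3w_j/K>w_i$. Thus $y_i<y_j/2$, and $g(y_j-y_i)\ge3w_j/K$. By (3.1),

$$\rho(p_i-p_j)-\rho(p_i)\ge-\frac{w_j}K+\frac{3w_j}K-w_i>0$$

and

$$\rho(p_i-p_j)-\rho(p_j)\ge w_j+g(y_j-y_i)-w_j>0.$$

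Hence $p_1,\dots,p_N$ is a strict star in $[0,\delta]^d$. ∎

## 3.2 A Distribution on which the Error Tends to One

The idea of nesting such configurations to build a measure goes back to Preiss [11, 12], and was applied to $k$-NN in [3, 4, 10]. Pestov's general theorem gives, for each sequence $(k_n)$, a distribution on which the error does not tend to the Bayes error. In the version below we alternate the labels and give each node its own range of masses. This makes the error tend to one, and the same distribution works for all sequences.

**Theorem 3.2.1.** *Suppose that a coordinatewise distance $\rho$ has strict stars of every size in every neighbourhood of the origin. Then there is a compactly supported distribution with Bayes error zero such that, for every sequence $k_n\ge1$ with $k_n/n\to0$, the error probability of $k_n$-NN tends to one. This holds however ties are broken.*

*Proof.* **The construction.** We build a tree. Each node $v$ has a closed cube $Q_v$ with centre $z_v$, a mass $m_v$, and a *reserve* $c_v\le m_v/2$. The root has mass $1$ and reserve $\gamma_0=1/2$. Its cube is so small that $\rho(x-y)$ is finite and continuous for $x,y$ in it.

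We process the nodes $v_1,v_2,\dots$ in the order in which they are created, starting with the root. At step $s$ we do the following for $v=v_s$.

First, we choose $N\ge2$ so large that

$$b_s:=\frac{m_v-c_v}{N}\le\frac{\gamma_{s-1}}{s^2}.$$

Next, we choose a strict star $p_1,\dots,p_N$ with all the points $z_v+p_i$ in the interior of $Q_v$. We create a *central* child with centre $z_v$ and mass $c_v$, and $N$ *outer* children with centres $z_v+p_i$ and mass $b_s$ each. Each of these $N+1$ children receives the reserve

$$\gamma_s=\frac{2^{-s}b_s}{N+1}.$$

Finally, we choose disjoint cubes for the children inside $Q_v$, of at most half its side. We take them so small that $\rho(x-y)<\rho(x-y')$ in each of these situations:

- (a) $x$ and $y$ lie in one child cube, and $y'$ lies in another;
- (b) $x$ and $y'$ lie in different outer cubes, and $y$ lies in the central cube.

This is possible by continuity, since the strict inequalities hold at the centres.

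We have $\gamma_s<b_s\le\gamma_{s-1}\le c_v$. Thus $(b_s)$ and $(\gamma_s)$ decrease, every reserve is at most half the mass of its node, and every child has at most half the mass of its parent.

The infinite branches of the tree determine the points of a compact set $T$. The masses determine a probability measure $\mu$ on $T$ with $\mu(Q_v)=m_v$. Let $C_v$ be the cube of the central child of $v$, so that $\mu(C_v)=c_v$. Let $E_s$ be the union of the $C_u$ over all nodes $u$ created after step $s$. The reserves assigned at step $j$ add up to $2^{-j}b_j$, so

$$\sum_vc_v<\infty,\qquad \mu(E_s)\le\sum_{j>s}2^{-j}b_j\le b_{s+1}.$$

By the Borel–Cantelli lemma, almost every point lies in only finitely many of the $C_v$. We let $X$ have law $\mu$, and we let $Y$ be the parity of the number of cubes $C_v$ containing $X$. The Bayes error is zero.

**The neighbours of a typical query.** Write $k=k_n$. For large $n$ there is a unique $s=s(n)\ge2$ with $\gamma_s/(s+1)<k/n\le\gamma_{s-1}/s$, and $s(n)\to\infty$. Then

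$$n\gamma_{s-1}\ge sk,\qquad nb_{s+1}\le k/s. \tag{3.3}$$

Call $x\in T$ *typical* if $x\notin Q_{v_s}$ and $x\notin C_{v_j}$ for all $j>s$. The probability that $X$ is not typical is at most $m_{v_s}+\sum_{j>s}c_{v_j}$. This tends to zero, since each generation is finite and the masses at least halve from one generation to the next.

Fix a typical $x$. The indices of the nodes on its branch increase from $1$ and skip $s$. Let $u$ be the first node on the branch whose index exceeds $s$. The parent of $u$ has index less than $s$, so $\mu(C_u)\ge\gamma_{s-1}$. The point $x$ lies in the cube $Q$ of an outer child of $u$, and $\mu(Q)\le b_{s+1}$.

Every point of $(T\cap C_u)\setminus E_s$ has the label opposite to that of $x$. Indeed, it lies in the same cubes $C_v$ as $x$ when $v$ is a proper ancestor of $u$, and it lies in $C_u$, while $x$ does not. Neither point lies in $C_v$ for a proper descendant $v$ of $u$.

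Moreover, every point of $C_u$ is strictly closer to $x$ than every $y'\in T\setminus(Q\cup C_u)$. If $y'\in Q_u$, this follows from (b). Otherwise it follows from (a), applied at the node where the branches of $x$ and $y'$ separate.

**The vote.** Let $Z$ be the number of sample points in $C_u$, and let $Z'$ be the number in $Q\cup E_s$. If $Z\ge k$, all the $k$ nearest neighbours of $x$ lie in $Q\cup C_u$. If also $Z'<k/2$, more than half of them lie in $C_u\setminus E_s$, and $x$ is misclassified.

Both variables are binomial, and (3.3) gives $\mathbb EZ\ge sk\ge2k$ and $\mathbb EZ'\le2k/s$. By the inequalities of Chebyshev and Markov,

$$\mathbb P(Z<k)\le\frac4{\mathbb EZ}\le\frac4s,\qquad \mathbb P(Z'\ge k/2)\le\frac4s.$$

Each typical query is therefore misclassified with probability at least $1-8/s$, which tends to one. ∎

## 3.3 The Main Theorem

We now combine the two directions.

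**Theorem 3.3.1.** *Let $d\ge2$, let $f_1,\dots,f_d$ be doubling profiles, and let $\rho(x)=\sum_lf_l(|x_l|)$. Then $k$-NN with the distance $\rho$ is universally consistent if and only if every $f_l$ has short staircases.*

*If some $f_l$ has long staircases, there is a compactly supported distribution with Bayes error zero on which the error probability tends to one, for every sequence $k_n\ge1$ with $k_n/n\to0$.*

*Proof.* Sufficiency is Theorem 2.2.1. If some profile has long staircases, we renumber the coordinates so that it is $f_1$, and apply Lemma 3.1.2 and Theorem 3.2.1. ∎

In particular, for a single doubling profile used in every coordinate, the answer is the same in all dimensions $d\ge2$.

We also obtain a differentiation theorem. By [10, Theorem 1.1], $k$-NN is universally consistent in a complete separable metric space if and only if, for every locally finite Borel measure $\mu$ and every $\varphi\in L^1(\mu)$,

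$$\lim_{t\to0}\frac1{\mu(B_t(x))}\int_{B_t(x)}\varphi\,d\mu=\varphi(x)\qquad\text{for }\mu\text{-almost every }x. \tag{3.4}$$

**Corollary 3.3.2.** *Let $d\ge2$ and let the profiles $f_l$ be finite and concave on $[0,\infty)$. Then (3.4) holds for the balls of $\rho$, for all such $\mu$ and $\varphi$, if and only if every $f_l$ has short staircases.*

*Proof.* The profiles are nondecreasing and subadditive. Hence they are doubling, and $\rho$ defines a metric uniformly equivalent to the usual one. This metric is complete and separable, so Pestov's theorem and Theorem 3.3.1 apply. ∎

## 3.4 Necessity of the Dimension and Doubling Conditions

The proof of Theorem 2.2.1 uses the staircases only to bound the size of stars. When $d=1$, Lemma 2.1.2 already gives such a bound, since there cannot be two disjoint nonempty sets of coordinates. Thus every profile gives a universally consistent classifier on the line. The next example shows that the doubling condition cannot be removed from Theorem 3.3.1 either.

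**Example 3.4.1.** Let $\rho(x,y)=\sqrt{|x|}+g(|y|)$, where $g(t)=e^{-1/t}$ and $g(0)=0$. The first profile has long staircases. Suppose that $[-1/4,1/4]^2$ contained arbitrarily large stars. Lemma 2.1.2 with $M=5$ would give five points, whose absolute coordinates we denote by $(x_i,y_i)$. After reversing their order if necessary, $x_i$ is falling and $y_i$ is rising.

On $(0,1/4]$ the square root has slope at least one and $g$ is convex. Hence (2.1), with $i=1$ and with $i=4$, gives

$$x_2\le\sqrt{x_1}-\sqrt{x_1-x_2}\le g(y_2),\qquad g(y_4)\le g(y_5)-g(y_5-y_4)\le\sqrt{x_4}.$$

Since $y_4\ge4y_2$, we get $x_2^{1/4}\le g(y_2)^{1/4}\le g(y_4)\le x_2^{1/2}$. This is impossible for $0<x_2<1$. The stars therefore have bounded size, and $k$-NN with $\rho$ is universally consistent.

# Chapter 4. Families of Profiles

In this chapter we decide which of the usual profiles have short staircases.

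## 4.1 Lipschitz and Convex Profiles

**Lemma 4.1.1.** *Let $f$ be a profile with radius $r$.*

1. *If $f$ is convex on $[0,r]$, then $S(f,r)\le2$.*
2. *If all difference quotients of $f$ on $[0,r]$ lie in $[\beta,\alpha]$, with $\beta>0$, then $S(f,r)\le3+\log_2(\alpha/\beta)$.*

*Proof.* Take a staircase of length $N\ge3$. In the first case, $\lambda_f(t_1,t_2)\ge f(t_2)>\Delta_f(t_2,t_3)$, contrary to (1.2). In the second case, (1.2) gives $\beta t_2\le\alpha t_{N-1}\le\alpha2^{3-N}t_2$. ∎

Theorem 2.2.1 therefore contains Lemma 4.2.2 of [7], including its statement for sequences of random distances.

## 4.2 The Boundary for Regular Profiles

If $f$ is twice continuously differentiable with $f'>0$ on some interval $(0,r]$, we put

$$\kappa(t)=-\frac{tf''(t)}{f'(t)},\qquad \psi(L)=\log f'(e^{-L}).$$

Then $\psi'(L)=\kappa(e^{-L})$. We call $f$ *regular* if, in addition, $\kappa$ is monotone near zero.

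The functions built from $t$ and real constants by arithmetic operations, exponentials and logarithms form a class closed under differentiation. By Hardy's theorem [6], each such function that is defined for small $t>0$ is monotone and of constant sign for all sufficiently small $t$. Hence every profile given near zero by such a formula is regular.

**Lemma 4.2.1.** *Let $0<\epsilon\le1/2$, and suppose that $\kappa(t)\le(\log1/t)^{-\epsilon}$ for all small $t$. Then, for small $r$, we have $S(f,r)\le5+1/\epsilon$, and $f(t)\le2tf'(t)$ on $(0,r]$.*

*Proof.* Let $m=\lfloor1/\epsilon\rfloor+1$, so that $m\epsilon>1$. Choose a radius $r<1$ so small that the hypothesis holds on $(0,r]$, and

$$2L^{-\epsilon}\le\tfrac12,\qquad 2^mL^{1-m\epsilon}<\log2\qquad\text{for all }L\ge\log(1/r).$$

Since $\kappa\le1/2$, we have $f'(u)\le(t/u)^{1/2}f'(t)$ for $u\le t\le r$. Integration gives $f(t)\le2tf'(t)$.

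Take a staircase of length $N\ge m+2$. Put $\Lambda=\log(1/t_{N-1})$ and $D_i=\log(t_i/t_{N-1})$. For $i\le N-2$, the mean value theorem and (1.2) give a point $\xi\in(t_{N-1},t_i)$ with

$$t_{i+1}f'(\xi)\le f(t_{N-1})\le2t_{N-1}f'(t_{N-1}).$$

Taking logarithms, we find

$$D_{i+1}\le\log2+\psi(\Lambda)-\psi(\log1/\xi)\le\log2+\int_{\Lambda-D_i}^{\Lambda}L^{-\epsilon}\,dL.$$

The mean of $L^{-\epsilon}$ over $[\Lambda-D_i,\Lambda]$ is at most its mean over $[0,\Lambda]$, which is at most $q:=2\Lambda^{-\epsilon}\le1/2$. Thus $D_{i+1}\le\log2+qD_i$. Starting from $D_1\le\Lambda$, we obtain

$$D_{m+1}\le2\log2+q^m\Lambda<3\log2.$$

On the other hand, $t_{i+1}\le t_i/2$ gives $D_{m+1}\ge(N-m-2)\log2$. Hence $N\le m+4\le 5+1/\epsilon$. ∎

**Lemma 4.2.2.** *Let $f$ be a profile with radius $r$ that is concave and continuously differentiable on $(0,r]$. Let $0<\theta\le1$, $B=5/\theta$ and $N\ge3$. Suppose that $t^\theta f'(t)$ is nonincreasing on an interval $[e^{-\Lambda},e^{-\Lambda+B^{N-1}}]\subseteq(0,r]$. Then the numbers $t_i=\exp(-\Lambda+B^{N-i})$, $1\le i\le N$, form a staircase.*

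*Proof.* Since $B\ge5$, we have $t_{i+1}\le t_i/2$. Let $i<j<N$ and put $D=B^{N-i-1}\ge1$. Then $t_{i+1}\le e^Dt_j$, and

$$\log\frac{f'(t_j)}{f'(t_i/2)}\ge\theta\log\frac{t_i}{2t_j}\ge\theta\big((B-1)D-1\big)\ge3D.$$

Using concavity in the first and last inequalities, we get

$$\lambda_f(t_i,t_{i+1})\le t_{i+1}f'(t_i/2)\le e^{-2D}t_jf'(t_j)\le\tfrac12t_jf'(t_j)\le\Delta_f(t_j,t_{j+1}).\qquad∎$$

**Theorem 4.2.3.** *Let $f$ be a regular profile and let $d\ge2$. The following are equivalent.*

1. *$k$-NN with $\rho(x)=\sum_{l=1}^df(|x_l|)$ is universally consistent.*
2. *The profile $f$ has short staircases.*
3. *For some $\epsilon>0$, we have $\kappa(t)\le(\log1/t)^{-\epsilon}$ for all small $t$.*
4. *For some $a<1$, we have $f(t)\le t\exp((\log1/t)^a)$ for all small $t$.*

*If these conditions fail, the conclusion of Theorem 3.2.1 holds.*

*Proof.* Suppose that condition 3 holds. We may take $\epsilon\le1/2$. Lemma 4.2.1 gives condition 2, and Theorem 2.2.1 gives condition 1. Integrating $\psi'(L)\le L^{-\epsilon}$ gives $\psi(L)\le2L^{1-\epsilon}+O(1)$. Together with $f(t)\le2tf'(t)$, this gives condition 4 with $a=1-\epsilon/2$.

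Now suppose that condition 3 fails. Then $\kappa$ is positive at arbitrarily small points and is monotone, so it is positive near zero. Hence $f$ is concave near zero, and so it is doubling. We claim that for every $\epsilon>0$ there are arbitrarily large $\Lambda$ with

$$\psi'(L)\ge\Lambda^{-\epsilon}\qquad\text{for all }L\in[\Lambda/2,\Lambda]. \tag{4.1}$$

If $\psi'$ is eventually nonincreasing, we take a large $\Lambda$ with $\psi'(\Lambda)>\Lambda^{-\epsilon}$. If it is eventually nondecreasing, it is eventually bounded below by a positive constant, and every large $\Lambda$ works.

Given $N$, apply (4.1) with $\epsilon=1/N$, and put $\theta=\Lambda^{-1/N}$. Then $t^\theta f'(t)$ is nonincreasing on $[e^{-\Lambda},e^{-\Lambda/2}]$, and $(5/\theta)^{N-1}\le\Lambda/2$ for large $\Lambda$. Lemma 4.2.2 gives a staircase of length $N$. Thus condition 2 fails. By Theorem 3.3.1, condition 1 fails and the conclusion of Theorem 3.2.1 holds.

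Finally, $\psi$ is eventually increasing. For every $\epsilon>0$, (4.1) therefore gives $\psi(\Lambda)\ge\Lambda^{1-\epsilon}/2-O(1)$ for arbitrarily large $\Lambda$. By concavity $f(t)\ge tf'(t)$, so condition 4 fails as well. ∎

This proves the table of Section 1.1.

## 4.3 Necessity of the Regularity Condition

Without regularity, the staircase condition cannot be replaced by a bound on the size of $f$, even for concave profiles.

**Theorem 4.3.1.** *Let $\omega$ be a profile.*

1. *If $\omega(t)/t\to\infty$ as $t\to0$, there is a concave profile $f$ with long staircases such that $f\le\omega$ near zero.*
2. *There is a concave profile $f$ with short staircases such that $f\ge\omega$ near zero.*

*Proof.* For the first part, choose disjoint closed intervals $I_3<I_4<\cdots$ in $(0,\infty)$, with $I_N$ of length $10^N$. We place them so far out that

$$2\exp\big(\tfrac12(10^3+\dots+10^N)\big)\le e^L\omega(e^{-L})\qquad\text{for all }L\ge\min I_N.$$

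Let $\psi(L)$ be half the length of $(-\infty,L]\cap\bigcup_NI_N$, and put $f(t)=\int_0^te^{\psi(\log1/u)}\,du$. This profile is concave and continuously differentiable on $(0,\infty)$. Since $\psi$ is $\frac12$-Lipschitz, $f(t)\le2tf'(t)$, and so $f\le\omega$ near zero. The function $t^{1/2}f'(t)$ is constant while $\log(1/t)\in I_N$. Lemma 4.2.2 with $\theta=1/2$ gives staircases of every length.

For the second part, let $s_1$ be a radius of $\omega$ with $\omega(s_1)\le1$. Choose $s_{m+1}>0$ recursively so that $\omega(s_{m+1})\le s_m/8$ and $s_{m+1}(1+m/s_m)\le s_m/4$. Put

$$f(t)=t+\sum_{m\ge1}\omega(s_m)\min\{t/s_{m+1},1\}.$$

This is a concave profile with slope at least one. On each interval $[s_{m+1},s_m]$ it is affine and satisfies $f\ge\omega(s_m)\ge\omega$. We also have

$$f(s_{m+2})\le s_{m+2}\Big(1+\frac m{s_{m+1}}\Big)+\sum_{j>m}\omega(s_j)<s_m.$$

Take a staircase of length $N\ge3$ in $(0,s_1]$, with $t_2\in(s_{m+1},s_m]$. Then

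$$f(s_{m+3})<s_{m+1}<t_2\le\lambda_f(t_1,t_2)\le f(t_{N-1}).$$

Hence $t_2,\dots,t_{N-1}$ lie in three intervals on each of which $f$ is affine. Three consecutive terms cannot lie in one such interval, since (1.2) would give $t_{i+1}\le t_{i+1}-t_{i+2}$. Therefore $N\le8$. ∎

# Chapter 5. Future Prospects

Several questions remain.

- Ramsey's theorem gives a very large constant in Lemma 2.1.3. We would like to know the true size of the largest stars for $t\exp((\log1/t)^a)$, as a function of $d$ and $a$.
- Example 3.4.1 shows that a profile that is not doubling can compensate for one with long staircases. A criterion covering such distances would have to compare different profiles with each other.
- Our proofs use the sum in (1.1) throughout. It would be interesting to find a similar criterion for all translation invariant distances that increase with the absolute value of each coordinate.
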